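# Matching Upper and Lower Bounds for Nonlinear Space Decomposition with a Delayed Coarse Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the delay of the coarse solve can be hidden in domain decomposition for nonlinear elliptic problems. The problems are unconstrained, strongly convex integral minimizations on a cube, with an integrand that has a Lipschitz gradient and is only measurable in space. For every $\delta\le 1/2$ we give a two-level method on $m$ subdomains that reduces a known error bound by the factor $\delta$ per coarse solve, from any starting point. Its coarse problem is a convex quadratic program with at most $\delta^{-\alpha}\log m$ unknowns per subdomain, where $\alpha$ depends only on the dimension and the ellipticity ratio. We then prove a lower bound for all algorithms, including asynchronous and randomized ones, in a model that charges only for communication. If the coarse links have delay $B$ and carry $b$ bits per time unit, the least time needed for accuracy $\varepsilon$ is of order $B\lceil\log(1/\varepsilon)/\log(bB)\rceil$. This holds when $\varepsilon$ is small, the mesh is fine enough, $bB$ exceeds a polylogarithmic threshold, and $m$ is so large that messages between neighbors cannot cross the domain in time.

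## 1 Introduction

A domain decomposition (DD) method needs a coarse problem in order to scale, and on large machines the coarse problem is a main source of waiting [20]. One response is to let the processors work asynchronously [5], [12]. Another is to redesign the method so that it communicates less often [18]. For nonlinear problems, Tai and Tseng [23] proved that an asynchronous space decomposition method converges linearly, at a rate independent of the mesh and of the number of subdomains. If $B$ bounds the delays, their stepsize is $O(1/B)$, and the time they can guarantee for accuracy $\varepsilon$ is at least of order $B^2\log(1/\varepsilon)$. A synchronous method that waits for each coarse solve takes time $O(B\log(1/\varepsilon))$ (see [24] and also [6], [19]). This leaves open what can be gained by using the waiting time as well as possible, and whether the product of $B$ and $\log(1/\varepsilon)$ is unavoidable.

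We answer this question for the problem

$$\min_{v\in V}F(v),\qquad F(v)=\int_\Omega W(x,v,\nabla v)\,dx, \tag{1}$$

where $W$ is convex, uniformly elliptic, has a Lipschitz gradient, and is only measurable in $x$. For quadratic $W$ the product is avoidable. Local solutions then lie close to spaces of small dimension [4], and one coarse solve with polylogarithmically many unknowns per subdomain gives accuracy $\varepsilon$ [3]. For general $W$, coarse spaces have been built by linearization [14], [26] or from sampled local solutions [7], [22], and two-level nonlinear Schwarz methods perform well in practice [13]. However, we know of no polynomial bound on the size of a coarse problem that achieves a prescribed accuracy under these assumptions alone. Nor do we know of a lower bound for (1) that covers all algorithms.

The paper has two main results. The first is a two-level method whose convergence factor $\delta$ can be made arbitrarily small, at the price of $\delta^{-\alpha}\log m$ coarse unknowns on each of the $m$ subdomains (see Theorem 1). In particular, one coarse solve of polynomial size is enough for any accuracy. The second says that no algorithm avoids a polynomial price in communication (see Theorem 3). In the model of §2, and in the parameter range of Theorem 4, the two results show that the optimal running time has order

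$$B\left\lceil\frac{\log(1/\varepsilon)}{\log(bB)}\right\rceil ,$$

where $b$ is the bandwidth of a coarse link. Thus the best error reduction per delay period is a fixed power of the number of bits that a coarse link carries in that period. The construction also gives a linear coarse space of polynomial dimension that serves all $L^2$ loads at once (see §7).

Several ingredients come from earlier work. Interior estimates on enlarged subdomains are used as in [3], [4], and local functions are joined by a partition of unity [16]. Repeated covering of a set on which differences are smoothed is familiar from the theory of exponential attractors [10]. The convex weights in our coarse problem follow Dantzig and Wolfe [9]. The lower bound uses round elimination [17], [21]. Communication bounds for abstract convex programs appear in [1], [25], and a similar tradeoff for planar linear programs appears in [2]. What is new here is the use of coverings on shrinking boxes to obtain polynomial size, a quadratic coarse model that is accurate relative to the current error, and an exact realization of the hard communication problem by an elliptic equation.

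The results concern orders of magnitude. Our exponent $\alpha$ is very large, and we do not propose the method for practical use in its present form.

## 2 Problem Description and Model of Computation

Let $\Omega=(0,1)^d$ with $d\ge2$. Write $Dv=(v,\nabla v)$. Let $\|\cdot\|_{0,G}$ be the $L^2(G)$ norm and put $\|v\|_{1,G}=\|Dv\|_{0,G}$. We omit $G$ when $G=\Omega$.

Fix $0<\sigma<L$. An integrand $W(x,p)$, with $p=(p_0,p')\in\mathbb R\times\mathbb R^d$, is called *admissible* if it is measurable in $x$ and $C^1$ in $p$, if $W(\cdot,0)\in L^1$, and if $a=\nabla_pW$ satisfies $a(\cdot,0)\in L^2$ and

$$(a(x,p)-a(x,q))\cdot(p-q)\ge\sigma|p'-q'|^2,\qquad |a(x,p)-a(x,q)|\le L|p-q| . \tag{2}$$

Loads are included as terms linear in $p$. Throughout, $C$, $c$, $\alpha$, with or without subscripts, are positive constants depending only on $d$ and $L/\sigma$, and $\log$ has base 2.

Divide $\Omega$ into $m=H^{-d}$ cubes $\Omega_i$ of side $H\le1/2$. The space $V$ is either the continuous multilinear finite element subspace of $H_0^1(\Omega)$ on the uniform mesh of width $h=2^{-J}H$, $J\ge0$, or $H_0^1(\Omega)$ itself. In the latter case we set $h=0$. Since $\|v\|_0\le\|\nabla v\|_0$ on $V$, problem (1) has a unique solution $\bar u$, and

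$$F(v)-F(\bar u)\ge\frac\sigma4\|v-\bar u\|_1^2,\qquad\forall v\in V. \tag{3}$$

### 2.1 Local spaces

We use boxes $Q=Q(y,\rho)=\Omega\cap(y+(-\rho,\rho)^d)$, where $y\in\bar\Omega$ and $\rho=2^{-k}H\ge h$. If $h>0$, then $y$ is a mesh point. Let $V(Q)$ consist of the restrictions to $Q$ of functions in $V$, and let $V_0(Q)$ consist of those that vanish on $\partial Q$. For $g\in V(Q)$, the *local solution* $S_Q\,g$ is the minimizer of $\int_QW(x,Dv)\,dx$ over $v\in g+V_0(Q)$.

Call $Q$ *interior* if $\bar Q\subset\Omega$. Let $\mu_Qv$ be the mean of $v$ over $Q$ if $Q$ is interior, and zero otherwise. A box that is not interior has a whole face in $\partial\Omega$. Hence the Poincaré and Friedrichs inequalities give

$$\|v-\mu_Qv\|_{0,Q}\le2\rho\|\nabla v\|_{0,Q},\qquad\forall v\in V(Q). \tag{4}$$

We also need the weaker norm

$$[v]_Q=\|\mu_Qv\|_{0,Q}+\rho^{-1}\|v-\mu_Qv\|_{0,Q}.$$

Given $\gamma\in(0,1)$, let $\Xi(Q)$ be a maximal subset of $\{v\in V(Q):\|v\|_{1,Q}\le1\}$ whose elements are more than $\gamma$ apart in $[\cdot]_Q$. Every element of this unit ball is then within $\gamma$ of $\Xi(Q)$. The set $\Xi(Q)$ does not depend on $W$, and

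$$|\Xi(Q)|\le N=(1+16/\gamma)^{l^d},\qquad l=\lceil8/\gamma\rceil. \tag{5}$$

To see (5), cut $Q$ into $l^d$ congruent boxes and let $Pv$ be the piecewise average of $v$. On the unit ball we have $[v]_Q\le3$ and $[v-Pv]_Q\le2/l\le\gamma/4$. So $P$ maps $\Xi(Q)$ to a $\gamma/2$-separated subset of a ball of radius 4 in a normed space of dimension $l^d$. A comparison of volumes gives (5).

Let $I$ be nodal interpolation if $h>0$ and the identity if $h=0$. For a Lipschitz function $\chi$,

$$\|D\,I(\chi v)-\chi Dv\|_{0,Q}\le C\|\chi^*v\|_{0,Q},\qquad\forall v\in V(Q). \tag{6}$$

Here $\chi^*=|\nabla\chi|$ if $h=0$, and (6) is then the product rule. If $h>0$, then $\chi^*$ is the elementwise supremum of $|\nabla\chi|$. In that case (6) follows on each element by subtracting from $\chi$ one of its values and applying the inverse inequality.

### 2.2 The model

There is one processor for each $\Omega_i$ and one coarse processor. All know $d,\sigma,L,m,h,\varepsilon$ and two integers $b,B\ge1$, and all have access to common random bits. Time is discrete.

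1. Processor $i$ is given $W(x,\cdot)$ for all $x$ within maximum-norm distance $2H$ of $\Omega_i$. The coarse processor is given nothing about $W$.
2. In each time unit, every processor may perform an arbitrary computation.
3. In each time unit, processors whose subdomains touch may send each other arbitrary messages. These arrive one unit later.
4. In each time unit, at most $b$ bits may be sent each way between the coarse processor and each subdomain processor. These messages arrive in order, after a delay between 1 and $B$.

An algorithm *reaches accuracy $\varepsilon$ at time $T$* if the processors then output $u_i\in H^1(\Omega_i)$ such that

$$\sum_{i=1}^m\|u_i-\bar u\|_{1,\Omega_i}^2\le\varepsilon^2$$

with probability at least $2/3$. This must hold for every admissible $W$ with $\|\bar u\|_1\le1$ and every pattern of delays. Let $T^*$ be the least such $T$ over all algorithms.

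**Remark 1:** The model places no restriction on stepsizes, memory, coarse spaces, or the order of updates, and no processor is required to wait. These freedoms strengthen the lower bound. Our upper bound is deterministic, and Theorem 1 bounds the number of its local solves and the size of its coarse problem.

## 3 A Space Decomposition Method with a Quadratic Coarse Problem

A processor does not know the correct boundary data for a local problem, so it tries all members of a fixed finite net. One of these trials improves the error by a constant factor on a box of half the size. The processor repeats this on successively smaller boxes. The coarse problem then decides how the results should be combined.

Fix an integer $n\ge1$, and put

$$\tau=2^{-n},\qquad\eta=2^{-1-d/2},\qquad\rho_k=\max\{2^{-k}H,h\},\qquad s=\rho_n .$$

Let $\mathcal Y=s\mathbb Z^d\cap\bar\Omega$ and $Q_k(y)=Q(y,\rho_k)$. Let $\theta_y$, $y\in\mathcal Y$, be the multilinear hat functions of this grid. They are nonnegative, they sum to one, and $\theta_y$ vanishes in $\Omega\setminus Q_n(y)$. The nets $\Xi(Q)$ are formed with the number $\gamma$ of Lemma 1 below, which does not depend on $n$.

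**Algorithm 1** (one iteration). The input is $u\in V$ and a number $E\ge\|u-\bar u\|_1$.

**Step 1.** For every $y\in\mathcal Y$, every

$$t\in\mathcal T=\{2^{-l}E:\ l=0,1,\dots,\lceil\tfrac12\log m\rceil\},$$

and every choice of $\xi_k\in\Xi(Q_k(y))$, $k=0,\dots,n-1$, compute

$$w_0=u|_{Q_0(y)},\qquad w_{k+1}=\big(S_{Q_k(y)}(w_k+\eta^kt\,\xi_k)\big)\big|_{Q_{k+1}(y)} . \tag{7}$$

List the resulting functions $w_n-u\in V(Q_n(y))$ as $v_{y1},v_{y2},\dots$. Replace by zero those whose norm $\|\cdot\|_{1,Q_n(y)}$ exceeds $2E$.

**Step 2.** For each $y$, take as unknowns a probability vector $(\pi_{yj})_j$ and a constant $\kappa_y$ with $\|\kappa_y\|_{0,Q_n(y)}\le E$. Require $\kappa_y=0$ if $Q_n(y)$ is not interior. Define

$$v_y=\sum_j\pi_{yj}v_{yj},\qquad v=\sum_yI\big(\theta_y(v_y+\kappa_y)\big),\qquad z=Dv-\sum_y\theta_yDv_y, \tag{8}$$

and let

$$\Psi(x,p)=W(x,Du+p)-W(x,Du)-a(x,Du)\cdot p .$$

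Minimize, to within $L\tau E^2$, the function

$$\Phi(\pi,\kappa)=\langle F'(u),v\rangle+(1+\tau)\sum_{y,j}\pi_{yj}\int_\Omega\theta_y\Psi(x,Dv_{yj})\,dx+\frac L\tau\|z\|_0^2 . \tag{9}$$

**Step 3.** Return $u^+=u+v$.

**Remark 2:** The correction $v\in V$ ranges over a Minkowski sum of polytopes, which is a space decomposition in the sense of [23]. Both $v$ and $z$ are linear in $(\pi,\kappa)$. Hence (9) is a convex quadratic program in which only adjacent points of $\mathcal Y$ are coupled. Once its coefficients are known, it can be solved without access to $W$.

## 4 Convergence Rate of the Method

The analysis rests on two lemmas. The first shows that boundary data which are accurate only in the weak norm give a local solution that is accurate in the strong norm on a smaller box.

**Lemma 1** *(Interior Estimate). There is $\gamma\in(0,1)$, depending only on $d$ and $L/\sigma$, with the following property. Let $Q=Q(y,\rho)$ and $Q'=Q(y,\max\{\rho/2,h\})$. If $g\in V(Q)$ and $t>0$ satisfy*

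$$\|\bar u-g\|_{1,Q}\le2t,\qquad[\bar u-g]_Q\le\gamma t,$$

*then $\|\bar u-S_Qg\|_{1,Q'}\le\eta t$.*

**Proof.** In this proof, integrals and unlabelled norms are over $Q$. Put

$$\zeta=\bar u-g,\qquad e=\bar u-S_Qg,\qquad e_0=e-\zeta\in V_0(Q),\qquad\kappa=\mu_Q\zeta .$$

Let $q=a(x,D\bar u)-a(x,DS_Qg)$. By (2) and the two optimality conditions,

$$|q|\le L|De|,\qquad q\cdot De\ge\sigma|\nabla e|^2,\qquad\int q\cdot D\phi=0\quad\forall\phi\in V_0(Q). \tag{10}$$

Taking $\phi=e_0$ gives $\sigma\|\nabla e\|_0^2\le L\|e\|_1\|\zeta\|_1$. Friedrichs' inequality for $e_0$ gives $\|e\|_1\le3\|\zeta\|_1+2\|\nabla e\|_0$. Together these imply

$$\|e\|_1+\|e_0\|_1\le C\|\zeta\|_1\le Ct. \tag{11}$$

Let $\Lambda\ge1$, to be chosen below, and set $\gamma=\exp(-2\Lambda)$ and $r_0=\frac12\rho\exp(-\Lambda)$.

Suppose first that $h>r_0$. The inverse inequality gives

$$\|\nabla\zeta\|_0\le Ch^{-1}\|\zeta-\kappa\|_0\le C\exp(-\Lambda)\,t .$$

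Also $\|\zeta\|_0\le[\zeta]_Q\le\gamma t$. By (11), $\|e\|_1\le C\exp(-\Lambda)\,t$ on all of $Q$.

Now suppose that $h\le r_0$, so that $Q'=Q(y,\rho/2)$. Define

$$\omega(x)=\max\{\rho-|x-y|_\infty,\ r_0\},\qquad\chi=\min\{1,\ \Lambda^{-1}\ln(\omega/r_0)\}.$$

Then $\chi=1$ on $Q'$ and $\chi=0$ on $\partial Q\cap\Omega$. On an element, $\omega$ varies by at most $h\le r_0$. Therefore $\chi^*\le2/(\Lambda\omega)$.

The function $\phi=I(\chi(e-\kappa))$ lies in $V_0(Q)$, because $\kappa=0$ whenever $Q$ touches $\partial\Omega$. Write

$$D\phi=\chi D(e-\kappa)+R .$$

We have $\omega\ge\operatorname{dist}(\cdot,\partial Q)$, so Hardy's inequality on a box gives $\|e_0/\omega\|_0\le2\|\nabla e_0\|_0$. Using $e-\kappa=e_0+(\zeta-\kappa)$ with (6) and (11), we obtain

$$\|R\|_0\le\frac C\Lambda\left(\Big\|\frac{e_0}\omega\Big\|_0+\frac{\|\zeta-\kappa\|_0}{r_0}\right)\le\frac{Ct}\Lambda .$$

Since $\|D\kappa\|_0=\|\kappa\|_0\le\gamma t\le t/\Lambda$, testing (10) with $\phi$ yields

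$$\sigma\int\chi|\nabla e|^2\le\int\chi\,q\cdot De=\int\chi\,q\cdot D\kappa-\int q\cdot R\le\frac{CLt^2}\Lambda .$$

This bounds $\nabla e$ on $Q'$. Moreover $e=\kappa+\phi$ on $Q'$, and

$$\|\phi\|_0\le\|\nabla\phi\|_0\le\|\chi\nabla e\|_0+\|R\|_0 .$$

It follows that $\|e\|_{1,Q'}\le C\Lambda^{-1/2}t$.

In both cases, a sufficiently large $\Lambda$, depending only on $d$ and $L/\sigma$, gives the assertion. ∎

From now on $\gamma$ is fixed, and so is the number $N$ in (5). The next lemma shows that $\Phi$ majorizes the change in energy and is nearly exact at one feasible point.

**Lemma 2** *(Coarse Model Estimate). Every feasible $(\pi,\kappa)$ satisfies*

$$F(u+v)-F(u)\le\Phi(\pi,\kappa). \tag{12}$$

*Moreover,*

$$\min\Phi\le F(\bar u)-F(u)+CL\tau E^2 . \tag{13}$$

**Proof.** The function $\Psi(x,\cdot)$ is convex and nonnegative, and its gradient is $L$-Lipschitz. Hence $|\nabla_p\Psi|^2\le2L\Psi$, and

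$$\Psi(x,p+q)\le\Psi(x,p)+\sqrt{2L\Psi(x,p)}\,|q|+\frac L2|q|^2\le(1+\tau)\Psi(x,p)+\frac L\tau|q|^2 . \tag{14}$$

For every $w\in V$,

$$F(u+w)-F(u)=\langle F'(u),w\rangle+\int_\Omega\Psi(x,Dw)\,dx. \tag{15}$$

Take $w=v$ and apply (14) with $p=\sum_{y,j}\theta_y\pi_{yj}Dv_{yj}$ and $q=z$. The weights $\theta_y\pi_{yj}$ are nonnegative and sum to one, so Jensen's inequality gives (12).

To prove (13), let $e=\bar u-u$. Let $t_y$ be the least element of $\mathcal T$ that is at least $\|e\|_{1,Q_0(y)}$. Then

$$t_y^2\le4\|e\|_{1,Q_0(y)}^2+E^2/m .$$

We claim that, with $t=t_y$, the $\xi_k$ in (7) can be chosen so that

$$\|\bar u-w_k\|_{1,Q_k(y)}\le\eta^kt_y,\qquad k=0,\dots,n .$$

This holds for $k=0$. If it holds for $k$, choose $\xi_k$ within $\gamma$ of $(\bar u-w_k)/(\eta^kt_y)$ in the weak norm. Lemma 1 then applies to $g=w_k+\eta^kt_y\xi_k$, with $\eta^kt_y$ in place of $t$, and gives the claim for $k+1$.

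The function $w_n-u$ obtained in this way has norm at most $2E$, so it is retained in Step 1. Let $\pi_y$ put all its weight on it, and set $e_y=v_y-e$ on $Q_n(y)$. Each point of $\Omega$ lies in at most $2^{(n+1)d}$ of the boxes $Q_0(y)$, and $|\mathcal Y|\le2^{(n+1)d}m$. By the choice of $\eta$,

$$\sum_y\|e_y\|_{1,Q_n(y)}^2\le\eta^{2n}\sum_yt_y^2\le5\cdot2^d\,\tau^2E^2 . \tag{16}$$

Choose $\kappa_y=-\mu_{Q_n(y)}e_y$. This is feasible because $\|e_y\|_{0,Q_n(y)}\le E$. Since $\sum_yI(\theta_ye)=e$,

$$v-e=\sum_yI\big(\theta_y(e_y+\kappa_y)\big),\qquad z=D(v-e)-\sum_y\theta_yDe_y .$$

By (4), (6) and $|\nabla\theta_y|\le C/s$, the $y$th term of the first sum has norm at most $C\|e_y\|_{1,Q_n(y)}$. At most $2^d$ terms overlap at any point. So (16) gives

$$\|v-e\|_1+\|z\|_0\le C\tau E .$$

We can now estimate the three terms of (9). Since $F'(\bar u)$ vanishes on $V$, the first satisfies

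$$\langle F'(u),v\rangle\le\langle F'(u),e\rangle+LE\|v-e\|_1\le\langle F'(u),e\rangle+CL\tau E^2 .$$

For the second, (14), (16) and $\int\Psi(x,De)\le LE^2/2$ give

$$(1+\tau)\sum_y\int\theta_y\Psi(x,De+De_y)\le\int\Psi(x,De)+CL\tau E^2 .$$

The third is at most $CL\tau E^2$. Adding these estimates and using (15) with $w=e$ proves (13). ∎

Lemma 2 and the tolerance in Step 2 give $F(u^+)-F(\bar u)\le CL\tau E^2$. By (3),

$$\|u^+-\bar u\|_1\le C_0\,2^{-n/2}E$$

for some $C_0\ge1$. For $\delta\le1/2$, take $n=\lceil2\log(C_0/\delta)\rceil$, so that $n\le C\log(1/\delta)$.

At most $(2^n+3)^d$ points of $\mathcal Y$ lie in or adjacent to a given closed subdomain. Each of them accounts for at most $2|\mathcal T|N^n$ local solves and at most that many unknowns. Also $|\mathcal T|\le2\log m$. Because $N$ does not depend on $n$, these counts are polynomial in $1/\delta$. We have proved the following result.

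**Theorem 1** *Consider problem (1) in the setting of §2, with any admissible $W$ and any of the spaces $V$. Let $0<\delta\le1/2$, let $u^0\in V$, and let $E_0\ge\|u^0-\bar u\|_1$. Obtain $u^{k+1}$ from $u^k$ by Algorithm 1 with $E=\delta^kE_0$ and $n=\lceil2\log(C_0/\delta)\rceil$. Then*

$$\|u^k-\bar u\|_1\le\delta^kE_0,\qquad k=0,1,\dots$$

*Each iteration solves one convex quadratic coarse problem. It uses at most $\delta^{-\alpha}\log m$ coarse unknowns and at most $\delta^{-\alpha}\log m$ local solves per subdomain, where $\alpha$ depends only on $d$ and $L/\sigma$.*

## 5 Running Time under Communication Delays

We now implement Algorithm 1 in the model of §2.2. Assign each $y\in\mathcal Y$ to a subdomain whose closure contains it. A coefficient of (9) involves one point of $\mathcal Y$ or two adjacent points. The processor that owns such a point can compute the coefficient from $W$ and $u$ within distance $2H$ of its subdomain.

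The processors send these coefficients to the coarse processor. It returns to processor $i$ the unknowns belonging to $\mathcal Y\cap\bar\Omega_i$. Processor $i$ then forms $u^+$ on $\Omega_i$, and two exchanges between neighbors prepare the next iteration.

It remains to count bits. Rescale each $\kappa_y$ so that it ranges over $[-1,1]$. Then $\Phi/(LE^2)$ is a quadratic polynomial on a product of simplices and intervals. By (6), the bound $\|v_{yj}\|_{1,Q_n(y)}\le2E$, and the bound $LE$ on the norm of $F'(u)$ in $V'$, its coefficients are at most

$$C2^ns^{-2}\le C8^nm$$

in absolute value. Thus the number of variables, the size of the coefficients, and $1/\tau$ are all bounded by $(m/\delta)^C$.

It therefore suffices to round the coefficients to $C\log(m/\delta)$ bits, minimize the rounded polynomial, and round the minimizer to a nearby feasible point with $C\log(m/\delta)$ bits per coordinate. For large enough $C$, this changes the attained value of $\Phi/(LE^2)$ by at most $\tau$, as Step 2 allows. Each processor sends at most $C(\delta^{-\alpha}\log m)^2$ coefficients. So each coarse link carries at most

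$$\delta^{-\alpha_1}\log^3m \tag{17}$$

bits in each direction per iteration, for some $\alpha_1\ge\alpha$.

Suppose that $bB\ge4^{\alpha_1}\log^6m$, and take $\delta=(bB)^{-1/(2\alpha_1)}$. Then $\delta\le1/2$, and (17) is at most $bB$. Each transfer takes at most $B$ units to send and $B$ more to arrive, so one iteration takes time $O(B)$. Starting from $u^0=0$ and $E_0=1$, we obtain the upper bound.

**Theorem 2** *In the model of §2.2, suppose that $0<\varepsilon\le1/2$ and $bB\ge C\log^6m$. Then, for every $h$ allowed in §2,*

$$T^*\le C_1B\left\lceil\frac{\log(1/\varepsilon)}{\log(bB)}\right\rceil .$$

**Remark 3:** The bound keeps its order if messages between neighbors are also delayed by up to $B$ units, as in [23]. It also keeps its order if each processor may perform only $b$ local solves per time unit. The method waits for its data, and it uses the value of $B$ only to select $\delta$.

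## 6 A Lower Bound for All Asynchronous Methods

We place two nonlinear inclusions far apart in a linear medium. Each further digit of the solution will require information to pass from one inclusion to the other.

### 6.1 A communication game

Fix integers $k\ge1$ and $\nu\ge2$. Two players, Alice and Bob, hold strategies for a game whose moves lie in $\{0,\dots,\nu-1\}$. For $l=1,\dots,k$, Bob's strategy $\mathcal B$ gives $i_l$ as a function of $(j_1,\dots,j_{l-1})$. Alice's strategy $\mathcal A$ gives $j_l$ as a function of $(i_1,\dots,i_l)$. All entries of these tables are independent and uniform.

The two strategies determine a play $i_1,j_1,\dots,i_k,j_k$, and Alice must name $i_k$. In one *round*, the players simultaneously send each other $S$ bits. The following is a standard form of round elimination [17], [21]. We include the proof for completeness.

**Lemma 3** *(Round Elimination). A randomized protocol with $k-1$ rounds succeeds with probability at most $1/\nu+(k-1)\sqrt{S/\nu}$.*

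**Proof.** For $k=1$, Alice has no information about $i_1$. Let $k>1$. By fixing the random bits, we may assume that the protocol is deterministic.

Write $\mathcal A=(j(i),\mathcal A^i)_i$ and $\mathcal B=(i_1,(\mathcal B^j)_j)$. Here $j(i)$ is Alice's answer to the first move $i$, and $\mathcal A^i$, $\mathcal B^j$ are strategies for the remaining $k-1$ moves. The rest of the play is generated by $\mathcal A'=\mathcal A^{i_1}$ and $\mathcal B'=\mathcal B^{j_1}$, which are independent and uniform.

Let $M_A$, $M_B$ be the messages of the first round, and let $Z=(M_A,M_B,i_1,j_1)$. Fixing $Z$ imposes one condition on $\mathcal A$ and a separate condition on $\mathcal B$. So the strategies remain independent given $Z$.

Let $\mathsf H$ denote entropy. The move $i_1$ is uniform and independent of $\mathcal A$. By subadditivity,

$$\mathsf H(\mathcal A'\mid Z)=\frac1\nu\sum_i\mathsf H(\mathcal A^i\mid M_A,j(i))\ge\frac1\nu\,\mathsf H\big((\mathcal A^i)_i\mid M_A,(j(i))_i\big)\ge\mathsf H(\mathcal A')-\frac S\nu .$$

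Likewise $j_1$ is uniform and independent of $\mathcal B$, so

$$\mathsf H(\mathcal B'\mid Z)=\frac1\nu\sum_j\mathsf H(\mathcal B^j\mid M_B,i_1)\ge\mathsf H(\mathcal B')-\frac S\nu .$$

The mutual information between $Z$ and $(\mathcal A',\mathcal B')$ is therefore at most $2S/\nu$. By Pinsker's inequality, their joint law is within total variation distance $\sqrt{S/\nu}$ of the product of their laws.

Now suppose the players are given strategies $\mathcal A'$, $\mathcal B'$ for the shorter game. They draw $Z$ independently of these, using common random bits. Alice draws $\mathcal A$ from its conditional law given $(Z,\mathcal A')$, and Bob draws $\mathcal B$ given $(Z,\mathcal B')$. If a condition has probability zero, the choice is arbitrary. They then run the protocol from its second round.

Under the true joint law of $(Z,\mathcal A',\mathcal B')$, this would reproduce the original experiment. So the success probability drops by at most $\sqrt{S/\nu}$, and induction completes the proof. ∎

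### 6.2 Realizing two scalar equations by an elliptic problem

Let $x_0$ be the center of $\Omega$, and let $\mathbf e_1$ be the first coordinate vector. Let $U_\pm$ be the Euclidean balls of radius $\ell$ centered at $x_\pm=x_0\pm2\ell\mathbf e_1$, and let $|U|$ be their common volume.

**Lemma 4** *(Realization). There are $\ell_0,c_1>0$ and $\lambda\in(0,1/2]$, depending only on $d$ and $L/\sigma$, such that the following holds for $\ell\le\ell_0$. There exist $\varphi_\pm\in H_0^1(\Omega)$ with $\|\varphi_\pm\|_1\le|U|^{1/2}$ such that each pair of $\lambda$-Lipschitz functions $f_\pm:\mathbb R\to\mathbb R$ determines an admissible $W$ with these properties.*

*(a) On $U_-$ the integrand depends only on $f_-$, on $U_+$ it depends only on $f_+$, and elsewhere it depends on neither.*

*(b) If $X_-=f_-(X_+)$ and $X_+=f_+(X_-)$, then $X_-\varphi_-+X_+\varphi_+$ minimizes $F$ over $H_0^1(\Omega)$.*

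*(c) For $x\in U_\pm$, all difference quotients of the function*

$$P_x(X)=f_\pm(X)\,\partial_1\varphi_\pm(x)+X\,\partial_1\varphi_\mp(x)$$

*are at least $c_1$.*

**Proof.** Fix a smooth, radial, nonzero function $\beta$, supported in the unit ball, with $0\le\beta\le1$. Put $\beta_\pm(x)=\beta((x-x_\pm)/\ell)$. Define $\varphi_\pm\in H_0^1(\Omega)$ by

$$\int_\Omega D\varphi_\pm\cdot Dv=-\int_\Omega\beta_\pm\,\partial_1v,\qquad\forall v\in H_0^1(\Omega). \tag{18}$$

Taking $v=\varphi_\pm$ gives the norm bound.

Let $\Gamma$ be the fundamental solution of $-\Delta$, and let $\psi=\partial_1(\Gamma*\beta)$. Both $\psi$ and $\nabla\psi$ are bounded. Since $\beta$ is radial, outside the unit ball $\partial_1\psi(x)$ is a positive multiple of

$$(d\,x_1^2-|x|^2)\,|x|^{-d-2}.$$

It therefore has a positive lower bound on the unit balls centered at $\pm4\mathbf e_1$.

The difference $w=\varphi_\pm-\ell\psi((\cdot-x_\pm)/\ell)$ solves an equation $-\Delta w+w=O(\ell)$ with boundary values $O(\ell)$. The maximum principle gives $|w|+|\Delta w|\le C\ell$. By the interior gradient estimate for Poisson's equation [11, Theorem 3.9], $|\nabla w|\le C\ell$ within distance $1/4$ of $x_0$. For small $\ell_0$ we conclude that

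$$|\partial_1\varphi_\pm|\le C_2,\qquad\partial_1\varphi_\mp\ge2c_1\qquad\text{on }U_\pm .$$

Choose

$$\lambda=\min\left\{\frac12,\ \frac{c_1}{C_2},\ c_1\frac{L-\sigma}{L+\sigma}\right\}.$$

Then (c) holds, and $P_x$ has a $1/c_1$-Lipschitz inverse on $\mathbb R$. Define

$$g(x,t)=\beta_\pm(x)\,f_\pm(P_x^{-1}(t))\quad\text{for }x\in U_\pm,$$

and put $g=0$ elsewhere. Set

$$W(x,p)=\frac{L+\sigma}2\left(\frac12|p|^2+\int_0^{p_1}g(x,t)\,dt\right).$$

The Lipschitz constant of $g(x,\cdot)$ is at most $(L-\sigma)/(L+\sigma)$. Hence $W$ is admissible, and (a) is clear.

For (b), let $u=X_-\varphi_-+X_+\varphi_+$. On $U_\pm$ we have $\partial_1u(x)=P_x(X_\mp)$. Therefore

$$g(x,\partial_1u)=X_-\beta_-+X_+\beta_+\quad\text{in }\Omega .$$

By (18), $\int Du\cdot Dv+g(x,\partial_1u)\,\partial_1v=0$ for all $v\in H_0^1(\Omega)$. This is the optimality condition. ∎

### 6.3 Estimating the running time

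Suppose that an algorithm reaches accuracy $\varepsilon\le1/2$ at time $T$. Assume that $\ell=(T+3)H\le\ell_0$. Let all coarse delays equal $B$, and set

$$r=\lfloor T/B\rfloor,\quad k=r+1,\quad S=(4T+12)^dB(b+1),\quad\nu=36r^2S+3,\quad q=\lceil4\nu/\lambda\rceil .$$

By Lemma 3, no protocol with $r$ rounds wins the game of §6.1 with probability above $1/2$.

*Encoding the strategies.* Let $K=\frac14|U|^{-1/2}$. For sequences of moves $i$ and $j$, define

$$X_+(i)=K\sum_{l=1}^ki_l\,q^{1-2l},\qquad X_-(j)=K\sum_{l=1}^kj_l\,q^{-2l}.$$

These numbers lie in $[0,K]$. Let $\mathcal A(i)$ and $\mathcal B(j)$ denote the sequences of answers to $i$ and $j$, and put

$$f_-(X_+(i))=X_-(\mathcal A(i)),\qquad f_+(X_-(j))=X_+(\mathcal B(j)).$$

If $i$ and $i'$ first differ in place $l$, then

$$|X_+(i)-X_+(i')|\ge\tfrac12Kq^{1-2l}. \tag{19}$$

Their answers agree before place $l$, so the corresponding values of $f_-$ differ by at most $2K\nu q^{-2l}$.

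If $j$ and $j'$ first differ in place $l$, then $|X_-(j)-X_-(j')|\ge\frac12Kq^{-2l}$. Their answers agree through place $l$, so the corresponding values of $f_+$ differ by at most $2K\nu q^{-1-2l}$.

Both functions are thus well defined and $\lambda$-Lipschitz. Extend them to $\mathbb R$ by linear interpolation between the given points and by constants beyond them. Let $W$ be the integrand of Lemma 4. If $(i,j)$ is the play, the minimizer over $H_0^1(\Omega)$ is

$$u^*=X_-(j)\varphi_-+X_+(i)\varphi_+,\qquad\|u^*\|_1\le\tfrac12 .$$

For $h=0$ we have $\bar u=u^*$. For given $m,b,B$, only finitely many integrands arise in this construction, even as $T$ varies. By convergence of the Galerkin method, for all sufficiently small $h>0$ we have $\|\bar u-u^*\|_1\le\varepsilon$ for each of them. In either case $\|\bar u\|_1\le1$. So with probability at least $2/3$, the output of the algorithm is within $2\varepsilon$ of $u^*$.

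*Simulating the algorithm.* Up to time $T$, the state of a subdomain processor is determined by the random bits, the messages already sent by the coarse processor, and $W$ on a cube of side $(2T+5)H$ around its subdomain. The gap between $U_-$ and $U_+$ in the first coordinate is $2\ell=(2T+6)H$. So this cube cannot meet both balls.

Assign the processor to Alice if its cube meets $U_-$, and to Bob if it meets $U_+$. Each player receives at most $(4T+12)^d$ processors. By Lemma 4(a), each player knows $W$ on the cubes of their own processors, and both know it on the cubes of all unassigned processors.

Divide time into consecutive windows of $B$ units. Suppose that both players know all messages sent to the coarse processor before a given window. Messages sent to it during the window arrive only after the window ends. Both players can therefore simulate the coarse processor throughout the window. Each can then simulate their own processors and all unassigned ones.

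At the end of the window, the players tell each other what their processors sent to the coarse processor. This is one round of at most $S$ bits each way, because a string of at most $b$ bits can be encoded in $b+1$ bits. Time $T$ lies in window $r+1$. So after $r$ rounds, Alice knows the output of the algorithm on $U_-$.

*Recovering the play.* On $U_-$ we have $\partial_1u^*(x)=P_x(X_+(i))$. Alice can form this function for every possible $i$. By Lemma 4(c) and (19), the functions belonging to different $i$ are at least $c_1q^{1-2k}/8$ apart in $L^2(U_-)$. If $2\varepsilon$ were less than half of this distance, she would find $i_k$ with probability at least $2/3$, contrary to Lemma 3. Hence

$$\varepsilon\ge\frac{c_1}{32}\,q^{-2r-1}. \tag{20}$$

If $r=0$, then $\nu=3$, and (20) bounds $\varepsilon$ below by a constant. If $r\ge1$, then $B\le T$ and $r\le T$, so $q\le(2bT)^C$. This proves the lower bound.

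**Theorem 3** *Consider the model of §2.2. Let $\varepsilon\le c$, and let $h$ be zero or sufficiently small in terms of the other parameters. If an algorithm reaches accuracy $\varepsilon$ at a time $T$ with $T+3\le c\,m^{1/d}$, then*

$$T\ge B\qquad\text{and}\qquad\log\frac1\varepsilon\le C\,\frac TB\,\log(2bT).$$

To combine the two bounds, note that Theorem 2 gives $T^*\le2C_1B\log(1/\varepsilon)$. If $m^{1/d}\ge CB\log(1/\varepsilon)$, then Theorem 3 applies with $T=T^*$. If also $bB\ge\log(1/\varepsilon)$, then $\log(2bT^*)\le C\log(bB)$. We arrive at the main result.

**Theorem 4** *Consider problem (1) in the model of §2.2, with $d\ge2$ and $0<\sigma<L$. There are $c,C>0$, depending only on $d$ and $L/\sigma$, with the following property. Suppose that*

$$\varepsilon\le c,\qquad bB\ge\max\{C\log^6m,\ \log(1/\varepsilon)\},\qquad m^{1/d}\ge CB\log(1/\varepsilon),$$

*and that $h$ is zero or sufficiently small in terms of the other parameters. Then*

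$$c\,B\left\lceil\frac{\log(1/\varepsilon)}{\log(bB)}\right\rceil\le T^*\le C\,B\left\lceil\frac{\log(1/\varepsilon)}{\log(bB)}\right\rceil .$$

**Remark 4:** Consider any iteration that uses a bounded number of exchanges between neighbors and one coarse exchange of $M$ bits per subdomain. Suppose that it reduces an error bound by a small factor $\delta$ for all admissible $W$. Apply Theorem 3 with $B=1$, $b=M$ and $T=O(1)$. For large $m$ and small $h$, it shows that $M$ must grow at least like a positive power of $1/\delta$. So the polynomial growth in (17) is necessary.

**Remark 5:** Some restriction on $T$ is needed in Theorem 3, because unrestricted messages between neighbors deliver all of $W$ to every processor in time $m^{1/d}$. Also, the second derivatives of the hard integrands have no common modulus of continuity. The theorem does not exclude faster convergence for smoother classes, where Newton-type methods may apply.

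## 7 Application to Coarse Spaces for Variable Loads

Let $V=H_0^1(\Omega)$ and fix an admissible $W$. For $f\in L^2(\Omega)$, let $u_f$ minimize $F(v)-\int fv$. We seek one linear space that approximates $u_f$ to order $\varepsilon$ for all $f$ with $\|f\|_0\le1$.

For quadratic $W$, dimension $O(\varepsilon^{-d})$ is enough (see, e.g., [15]). Algebraic approximation rates are also inherited under holomorphic maps [8]. Here, however, (2) gives only the Lipschitz estimate

$$\frac\sigma2\|u_f-u_g\|_1^2\le\int_\Omega(f-g)(u_f-u_g)\,dx. \tag{21}$$

Let $\varepsilon\le1/2$ and $H=1/\lceil1/\varepsilon\rceil$. Given $f$ with $\|f\|_0\le1$, average it over each $\Omega_i$ and round the average toward zero to a multiple of $H$. Call the result $\hat f$. Then $\|\hat f\|_0\le1$, and Poincaré's inequality gives $|\int(f-\hat f)v|\le2H\|v\|_1$. By (21),

$$\|u_f-u_{\hat f}\|_1\le\frac{4\varepsilon}\sigma,\qquad\|u_{\hat f}-u_0\|_1\le\frac2\sigma .$$

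Apply one iteration of Algorithm 1 to the integrand $W-\hat fp_0$, with $u=u_0$, $E=2/\sigma$ and $\delta=\varepsilon$. By Theorem 1, the result is within $2\varepsilon/\sigma$ of $u_{\hat f}$. It lies in the span of $u_0$, the functions $\theta_yv_{yj}$, and those $\theta_y$ that belong to $V$.

The functions $v_{yj}$ depend on $\hat f$ only through its values on the at most $3^d$ subdomains that meet $Q_0(y)$. Each of these values is a multiple of $H$ bounded by $H^{-d/2}$. So, as $f$ varies, at most $(3H^{-1-d/2})^{3^d}$ different lists occur at each $y$. The span of all of them has dimension polynomial in $1/\varepsilon$, which gives our last result.

**Theorem 5** *For every admissible $W$ on $\Omega=(0,1)^d$ and every $0<\varepsilon\le1/2$, there is a subspace $V_\varepsilon\subset H_0^1(\Omega)$ such that*

$$\dim V_\varepsilon\le\varepsilon^{-\alpha_2},\qquad\sup_{\|f\|_0\le1}\ \inf_{v\in V_\varepsilon}\|u_f-v\|_1\le\frac{6\varepsilon}\sigma ,$$

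*where $\alpha_2$ depends only on $d$ and $L/\sigma$.*

Thus the Kolmogorov widths of the solution set decay algebraically, uniformly over all admissible integrands and without any separation of scales. The best exponents in Theorems 1 and 5 remain to be determined.
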